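# The Limits of Multiway Preferences under Changing Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization in which the learner shows $m$ points, or $m$ pairs, in each round and observes only the preferences induced by that round's loss. Saha, Feldman, Koren and Mansour (2023) analyzed this feedback for a fixed function and asked whether sublinear regret is attainable when the function varies. Since preferences cannot reveal the scale of a loss, we fix the scale: our losses are $\alpha$-strongly convex quadratics on $\mathbb R^d$ with smoothness constant exactly one. Each loss is then determined by its preferences. We show that the regret is nevertheless linear, and we determine its slope. For $2\le m\le d/6$, in both feedback models, the optimal long-run regret per round is
$$\Theta\big(\min\{\delta_m,\ \delta_m^2/\alpha\}\big),\qquad \delta_m=\min\{1,(\ln d/m)^2\}.$$
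We also show that reducing the regret per round to a small constant takes $\exp(\widetilde\Theta(\sqrt d))$ rounds throughout the range $C\ln d\le m\le d^{0.49}$. The main construction is a pair of random matrices whose largest eigenvalues differ although their compressions to every $m$-dimensional subspace have exactly the same law.

## 1 Introduction

A system that learns from people can usually ask which of several options they like best, but not for a numerical loss. Saha et al. (2023) modeled this as convex optimization with multiway preferences. For a fixed smooth function, their algorithms gain a factor $\min\{m,d\}$ from $m$ parallel comparisons and a factor $\min\{\log m,d\}$ from the winner among $m$ points. Their last open question is whether sublinear regret is possible when the function changes over time, as it does when each round brings a new user.

**The Need to Fix the Scale.** Without a normalization the answer is trivially negative. Suppose half the users have loss $c_+(\frac12\|x\|^2-x_1)$ and half have loss $c_-(\frac12\|x\|^2+x_1)$. The best point depends on $c_+/c_-$, and no preference does. We therefore work with quadratic losses whose smoothness constant is exactly one. The level sets of such a loss determine its minimizer and its Hessian up to scale, and hence the loss itself. The only remaining restriction is that each user answers one query of size $m$.

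**Related Work and What It Leaves Open.** For a fixed smooth function, the complexity of pairwise comparisons is now known up to logarithms in a wide regime (Richtárik and Mahran, 2026; Dorn et al., 2026). Blum et al. (2023) prove an $\Omega(d/\log m)$ bound for $m$-ary queries.

For changing users, the closest result is due to Ge et al. (2026). They show that when utilities are linear with unit norm, one comparison per user suffices to maximize welfare from polynomially many users. Our results show that this fails for normalized quadratics, even with condition number two.

Two impossibility results are also close. Halpern et al. (2024) construct electorates over finitely many candidates that small ranking queries cannot distinguish, and our lower bounds follow the same general plan. Wang et al. (2024) show that at most $d$ generic comparisons per user are consistent with every shared quadratic metric, if the ideal points may be chosen after the queries. Neither gives a trade-off between query size and regret, and we know of no earlier one for this model.

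**Connection to Eigenvalue Estimation.** The quantity $(\ln d/m)^2$ is the classical error bound for $m$ Lanczos steps (Kuczyński and Woźniakowski, 1992). Query lower bounds for the top eigenvalue, such as that of Simchowitz et al. (2018), limit what can be learned about one matrix. Our learner sees arbitrarily many independent matrices and can amplify any positive advantage. We therefore need a construction in which the advantage is exactly zero.

**Our contributions.**

1. We determine the long-run regret per round up to absolute constants (Theorems 1 and 4). It is $\Theta(\min\{1,(\ln d/m)^4\})$ for well-conditioned losses and $\Theta(\min\{1,(\ln d/m)^2\})$ for small $\alpha$. Winner feedback and batched feedback obey the same law.
2. We determine, up to logarithms in the exponent, the time needed to reach a small constant regret per round. It is $\exp(\widetilde\Theta(\sqrt d))$ for $C\ln d\le m\le d^{0.49}$ (Theorems 7 and 8).
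3. Both lower bounds hold for i.i.d. losses, noiseless answers and randomized learners, even if users rank all the queried points.

## 2 Preliminaries and Problem Statement

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathcal D$ for the unit ball of $\mathbb R^d$. For a measure, $\|\cdot\|_1$ is its total variation norm, so the total variation distance between two laws is half the norm of their difference. For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients. The Chebyshev polynomials of the two kinds are $\mathsf T_h$ and $\mathsf U_h$.

### 2.1 Problem Setup

Fix $\alpha\in(0,1/2]$ and $d\ge24$. Let
$$\mathcal Q_\alpha=\Big\{f(x)=\tfrac12x^\top Ax-b^\top x\ :\ A=A^\top\succeq\alpha I,\ \ \lambda_{\max}(A)=1,\ \ \|b\|\le1\Big\}.$$
An adversary fixes $f_1,\dots,f_T\in\mathcal Q_\alpha$. In round $t$ the learner predicts $w_t\in\mathcal D$ and makes one query, whose points may lie anywhere in $\mathbb R^d$. We use the two noiseless feedback models of Saha et al. (2023).

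**Battling Feedback.** The learner lists $m$ points and observes which has the smallest value of $f_t$. Ties go to the earliest point.

**Batched-Sign Feedback.** The learner lists $m$ pairs $(x,x')$ and observes for each whether $f_t(x)<f_t(x')$.

**Objective.** The regret is
$$\mathbf E\sum_{t=1}^Tf_t(w_t)-\min_{x\in\mathcal D}\sum_{t=1}^Tf_t(x).$$
Let $\mathrm{Reg}_T^*$ be its minimax value over randomized learners. Every theorem below holds in both feedback models. We set
$$\delta_m=\min\{1,(\ln d/m)^2\},\qquad \Phi_m=\min\{\delta_m,\delta_m^2/\alpha\}.$$

## 3 Long-Run Regret with Multiway Feedback

We first give an algorithm whose regret per round tends to $O(\Phi_m)$, and then show that this is optimal.

### 3.1 Proposed Algorithm: Calibrated-OGD

A constant number of points suffices to estimate $\nabla f_t(w)$ up to an unknown positive factor that depends on $f_t$. To remove that factor, the learner must find the top eigenvalue of the correspondingly scaled Hessian. The remaining points are used for this purpose, through a polynomial that detects large eigenvalues.

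Put $\Gamma=3/\alpha$. For $\delta\in(0,1]$, call a real polynomial $p$ a *$\delta$-threshold polynomial* if
$$p\ge0\ \text{ on }[0,\Gamma],\qquad p\le\delta/d\ \text{ on }[0,1],\qquad p(x)\ge x^4/\delta^2\ \text{ on }[1+\delta,\Gamma].$$
The algorithm is online gradient descent (Zinkevich, 2003) with the estimator and the bound $W$ of Lemma 2 below.

> **Algorithm 1: Calibrated-OGD**
>
> 1. **Input:** a $\delta$-threshold polynomial $p$ and a horizon $T$. Set $w_1=0$.
> 2. **For** $t=1,\dots,T$:
>    - Predict $w_t$ and make the random query of Lemma 2 at $w_t$.
>    - Form the estimate $g_t$ from the answer.
>    - Let $w_{t+1}$ be the projection of $w_t-g_t/(W\sqrt T)$ onto $\mathcal D$.

**Theorem 1 (Regret Upper Bound).** *For $2\le m\le d$,*
$$\mathrm{Reg}_T^*\le C\,\Phi_mT+W\sqrt T,$$
*where $C$ is absolute and $W$ depends only on $d,m,\alpha$.*

The proof uses two lemmas. The first is proved in Appendix A.

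**Lemma 2 (Gradient Estimate from One Query).** *Let $p$ be a $\delta$-threshold polynomial of degree $k$, let $L\ge1$ bound $p$ on $[0,\Gamma]$, and let $m\ge3k+8$. For each $w\in\mathcal D$ there is a random query, and a vector $g$ computed from its answer, such that for every $f\in\mathcal Q_\alpha$,*
$$\mathbf Eg=\omega_f\nabla f(w),\qquad|\omega_f-1|\le3\delta,\qquad\|g\|\le W:=\exp\big(Ck\sqrt d\,\ln(dk)\big).$$
*Here $C$ depends only on $\alpha,\delta,L$.*

**Lemma 3.** *Under these hypotheses, Algorithm 1 has regret at most $\min\{12\delta,18\delta^2/\alpha\}\,T+W\sqrt T$.*

*Proof.* Fix $x\in\mathcal D$. The standard analysis of projected gradient descent gives $\sum_t\langle g_t,w_t-x\rangle\le W\sqrt T$. Let $r=\|w_t-x\|\le2$. Strong convexity and $\|\nabla f_t(w_t)\|\le2$ give
$$f_t(w_t)-f_t(x)\le\omega_{f_t}\langle\nabla f_t(w_t),w_t-x\rangle+6\delta r-\tfrac\alpha2r^2 .$$
The last two terms sum to at most $\min\{12\delta,18\delta^2/\alpha\}$. Take expectations and sum over $t$. ∎

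*Proof of Theorem 1.* If $m<72\ln d$, then $\Phi_m$ is bounded below by an absolute constant, and always predicting $0$ has regret at most $T$.

Otherwise let $\delta=(72\ln d/m)^2\in[d^{-2},1]$ and set
$$p(x)=\frac\delta d\,x^4\,\mathsf T_h(2x-1)^2,\qquad h=\big\lceil\delta^{-1/2}\ln(2d/\delta^2)\big\rceil .$$
For $x\ge1+\delta$,
$$\mathsf T_h(2x-1)\ge\tfrac12(1+2\sqrt\delta)^h\ge\tfrac12e^{h\sqrt\delta}\ge d/\delta^2,$$
so $p$ is a $\delta$-threshold polynomial. Since $\ln(2d/\delta^2)\le6\ln d$, we have $h\le m/12+1$. The degree $k=2h+4$ therefore satisfies $3k+8\le m/2+26\le m$, and Lemma 3 applies. ∎

### 3.2 Lower Bound on the Long-Run Regret

**Theorem 4 (Regret Lower Bound).** *There is an absolute constant $c>0$ such that $\mathrm{Reg}_T^*\ge c\,\Phi_mT$ for all $2\le m\le d/6$ and all $T\ge1$.*

We reduce the theorem to a question about random matrices. Let $\mu_0,\mu_1$ be laws on symmetric $(d-1)\times(d-1)$ matrices $B$ with $I\preceq B\preceq2I$, and let $r\le d-1$. Call them an *$(r,\eta,\Delta)$-pair* if the following two conditions hold.

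- For every matrix $Y$ with $r$ orthonormal columns, the two laws of $Y^\top BY$ are within total variation distance $\eta$.
- $\mathbf E_{\mu_0}[1/\lambda_{\max}(B)]-\mathbf E_{\mu_1}[1/\lambda_{\max}(B)]\ge\Delta>0$.

**Lemma 5 (Reduction).** *If a $(2m,\eta,\Delta)$-pair exists and $T\eta\le1$, then*
$$\mathrm{Reg}_T^*\ge T(1-T\eta)\,\frac\Delta4\min\Big\{1,\frac\Delta{4\alpha}\Big\}.$$

*Proof.* Write $x=(x_1,y)$. For a sign $\varsigma=\pm1$, let
$$f_{B,\varsigma}(x)=\frac{\alpha x_1^2-\varsigma x_1+\frac12y^\top By}{\lambda_{\max}(B)}.$$
This function belongs to $\mathcal Q_\alpha$. In environment $i\in\{0,1\}$ the losses are i.i.d., drawn as follows. The sign is uniform. If $\varsigma=1$ then $B\sim\mu_i$, and otherwise $B\sim\mu_{1-i}$.

A query involves at most $2m$ points. Their ranking does not depend on the denominator, so it is determined by $\varsigma$ and one $2m$-dimensional compression of $B$. Coupling round by round shows that the laws of $w_t$ in the two environments are within distance $T\eta$.

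We may take $\Delta$ to be the exact gap. The mean loss in environment $i$ is then
$$F_i(x)=\alpha'x_1^2-(-1)^i\tfrac\Delta2x_1+y^\top My,$$
where $0<\alpha'\le\alpha$ and $M\succeq0$ do not depend on $i$. Let $s=\min\{1,\Delta/(4\alpha)\}$. Evaluating at $\pm se_1$ gives $\min_{\mathcal D}F_i\le-\Delta s/4$, whereas $F_0+F_1\ge0$ everywhere.

The two gaps $F_i-\min_{\mathcal D}F_i$ are thus nonnegative on $\mathcal D$ and sum to at least $\Delta s/2$. Averaged over the two environments, the expected gap at $w_t$ is at least $(1-T\eta)\Delta s/4$. Since $f_t$ is independent of $w_t$, the expected regret is at least the sum of the expected gaps. ∎

**Lemma 6 (Identical Compressions, Different Top Eigenvalues).** *For $1\le r\le d/3$ there is an $(r,0,y^2/112)$-pair, where $y=\min\{1,\ln d/(4r)\}$.*

The idea is that a linear relation among the values of degree-$r$ polynomials yields the same relation among laws of $r$-dimensional compressions. For $r=1$ this is the knot-insertion identity for B-splines (Boehm, 1980). The relation we need has large coefficients, and we make them nearly cancel by randomizing the multiplicities of the eigenvalues.

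*Proof.* **Step 1: Extrapolation.** Let $z=\cosh y$, and let $t_j=\cos(j\pi/r)$ for $0\le j\le r$. Lagrange interpolation gives
$$P(z)=\sum_{j=0}^rc_jP(t_j)\qquad\text{whenever }\deg P\le r.\tag{1}$$
In particular $\sum_jc_j=1$. Explicitly,
$$c_j=\frac{\psi(z)}{\psi'(t_j)(z-t_j)},\qquad\psi(x)=(x^2-1)\mathsf U_{r-1}(x).$$
We have $\psi(z)=\sinh y\sinh ry$, $|\psi'(t_j)|\ge r$ and $z-t_j\ge2j^2/r^2$. Using $\sinh y\le1.2y$, we get for $j\ge1$
$$|c_j|\le\frac{0.3\,ry\,e^{ry}}{j^2}\le\frac{e^{2ry}}{9j^2}\le\frac{\sqrt d}{9j^2}.$$

**Step 2: Random spectra.** Let $n=\lfloor(d-1)/2\rfloor$, and let $n_j=\lceil\sqrt d/(16\sqrt j)\rceil$ for $1\le j\le r$. Then
$$\sum_jn_j\le r+\sqrt{dr}/8\le0.41d\le n-1.$$
Draw independent $N_j$ uniform on $\{1,\dots,n_j\}$. Form a multiset $\Lambda$ of size $n+1$ that contains $z$ once, each $t_j$ with $j\ge1$ exactly $N_j$ times, and $t_0=1$ in all remaining places. There is at least one remaining place.

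Let $\nu_*$ be the law of $\Lambda$ with $z$ deleted. Let $\nu_j$ be its law with one copy of $t_j$ deleted. Under each $\nu_j$, the multiset is determined by the multiplicities of $t_1,\dots,t_r$. Passing from $\nu_0$ to $\nu_j$ shifts one uniform multiplicity by one, so $\|\nu_j-\nu_0\|_1=2/n_j$. The signed measure
$$\nu=\nu_*-\sum_{j=0}^rc_j\nu_j=\nu_*-\nu_0-\sum_{j=1}^rc_j(\nu_j-\nu_0)$$
therefore has total mass zero and satisfies
$$\|\nu\|_1\le2+\tfrac{32}9\sum_{j\ge1}j^{-3/2}\le12.$$

Let $\pi_0$ and $\pi_1$ be its normalized positive and negative parts. On multisets that do not contain $z$, the measure $\nu$ equals $\nu_*$. So under $\pi_1$ the largest element is always $z$. Under $\pi_0$ it is $1$ with probability at least $1/6$, and $z$ otherwise.

Given a multiset drawn from $\pi_i$, let $D$ be the diagonal matrix that lists each element twice, with an extra zero if $d-1$ is odd. Let $\mu_i$ be the law of
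$$B=(4I+ODO^\top)/3,$$
where $O$ is an independent Haar orthogonal matrix. Since $z<1.55$, we have $I\preceq B\preceq2I$. The gap is at least
$$\frac16\Big(\frac35-\frac3{4+z}\Big)=\frac{z-1}{10(4+z)}\ge\frac{y^2}{112}.$$

**Step 3: Gaussian compressions agree.** Let $G$ be an independent $(d-1)\times r$ standard Gaussian matrix. For a small symmetric $r\times r$ matrix $Z$, put $P(a)=\det(I-aZ)$, which has degree at most $r$. Then
$$\mathbf E_G\exp\big(\tfrac12\operatorname{tr}(ZG^\top DG)\big)=\prod_iP(D_{ii})^{-1/2}.$$
Each element is listed twice and $P(0)=1$. So if $D$ comes from $\Lambda$ with $t$ deleted, the right side equals $P(t)/\prod_{a\in\Lambda}P(a)$. By (1), its integral against $\nu$ is
$$\mathbf E_\Lambda\bigg[\frac{P(z)-\sum_jc_jP(t_j)}{\prod_{a\in\Lambda}P(a)}\bigg]=0 .$$
Hence all moments of $G^\top DG$ agree under $\pi_0$ and $\pi_1$.

**Step 4: Orthogonal compressions agree.** Write $G=UR$ with $R=(G^\top G)^{1/2}$. The matrix $U$ is a uniform orthonormal frame independent of $R$. Thus $X=U^\top DU$ has the law of $Y^\top ODO^\top Y$ for every fixed frame $Y$, and $G^\top DG=RXR$.

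The map $\mathcal L_R:X\mapsto RXR$ is almost surely a positive definite operator on symmetric matrices. So are its tensor powers and their expectations. In the identity
$$\mathbf E\big[(G^\top DG)^{\otimes j}\big]=\mathbf E\big[\mathcal L_R^{\otimes j}\big]\ \mathbf E\big[X^{\otimes j}\big],$$
the operator is therefore invertible. All moments of $X$ agree under $\pi_0$ and $\pi_1$. Since $X$ is bounded, its two laws agree. ∎

*Proof of Theorem 4.* Lemma 6 with $r=2m$ gives a pair with $\eta=0$ and $\Delta\ge\delta_m/(64\cdot112)$. Apply Lemma 5. ∎

**Remark 1 (Other Normalizations).** A bound of $\Omega(\delta_m^2T)$ also holds if each loss is instead scaled to have range one on $\mathcal D$. Use the losses $\frac12x_1^2-\frac\varsigma4x_1+\frac12y^\top By$, divided by their range. With $\lambda=\lambda_{\max}(B)\ge5/3$, this range is $\frac\lambda2+\frac1{32(\lambda-1)}+\frac1{32}$. Its derivative in $\lambda$ exceeds $0.4$, so the pair of Lemma 6 again gives a gap of order $\delta_m$.

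The choice of normalization does matter. If losses are scaled by their slope at the fixed anchor of Appendix A, then Lemma 10 gives unbiased gradients from eight points.

## 4 The Time Needed to Benefit from Multiway Feedback

By Section 3, a small constant regret per round requires $m=\Omega(\ln d)$, and queries of that size eventually achieve it. We now ask how long this takes.

### 4.1 Improved Horizon with a Bounded Threshold Polynomial

The polynomial used for Theorem 1 is very large on $[0,\Gamma]$, which inflates $W$. For constant accuracy we can use a bounded one.

**Theorem 7 (Horizon Upper Bound).** *For every $\alpha$ and every $\epsilon\in(0,1)$ there is $C$ such that $\mathrm{Reg}_T^*\le\epsilon T$ whenever $m\ge C\ln d$ and $T\ge\exp(C\sqrt d\ln^2d)$.*

*Proof.* Let $\delta=\epsilon/24$ and $L=2\Gamma^4/\delta^2$. By the Weierstrass theorem there is a polynomial $p_0:[0,\Gamma]\to[0,1]$, independent of $d$, that is at most $1/3$ on $[0,1]$ and at least $2/3$ on $[1+\delta,\Gamma]$. For the least odd $h\ge18\ln(dL/\delta)$, set
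$$p(x)=L\cdot\Pr\big[\mathrm{Bin}(h,p_0(x))>h/2\big].$$
Hoeffding's inequality gives $p\le\delta/d$ on $[0,1]$. Also $p\ge L/2$ on $[1+\delta,\Gamma]$. So $p$ is a $\delta$-threshold polynomial of degree $O_{\alpha,\epsilon}(\ln d)$, bounded by $L$. Lemma 3 gives regret at most $\epsilon T/2+W\sqrt T$, with $\ln W=O_{\alpha,\epsilon}(\sqrt d\ln^2d)$. ∎

### 4.2 Lower Bound on the Horizon

**Theorem 8 (Horizon Lower Bound).** *For every $\theta\in(0,1)$ there is $c>0$ such that $\mathrm{Reg}_T^*\ge cT$ whenever*
$$T\le\exp\big(c\min\{\sqrt d,\ (d/m)^\theta\}\big).$$

With $\theta=0.99$, this matches Theorem 7 up to the factor $\ln^2d$ in the exponent for all $m\le d^{0.49}$. The proof needs a pair with a constant gap, at the price of a small positive $\eta$.

**Lemma 9.** *For every integer $n\ge2$ there is $c_n>0$ with the following property. If $r\le d-1$ and $k$ is an integer with*
$$1\le k\le c_n\min\{\sqrt d,\ (d/r)^{n/(n+2)}\},$$
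*then there is an $(r,\eta,\Delta)$-pair with $\eta=2^{-k}+8e^{-c_nd}$ and $\Delta=1/(16(n+2))$.*

The construction adds a random number of rank-one spikes to a Gaussian matrix. The law of a compression is very close to a polynomial of degree below $k$ in that number. Such polynomials cannot distinguish no spikes from some spikes when there may be order $k^2$ of them. The full proof is in Appendix B.

*Proof of Theorem 8.* Let $M=\min\{\sqrt d,(d/m)^\theta\}$ and choose $n$ with $n/(n+2)\ge\theta$. If $M$ exceeds a large constant depending on $\theta$, then Lemma 9 with $r=2m$ gives a constant $\Delta$ and $\eta\le\frac12e^{-cM}$. Lemma 5 then applies.

For smaller $M$, decrease $c$ so that only $T=1$ is covered. The loss $\frac12\|x\|^2\pm x_1$ with a random sign forces expected regret at least $1/2$. ∎

## 5 Perspective

The convergence guarantees for multiway preferences do not extend to changing losses, even for normalized quadratics. Larger queries reduce the long-run regret at the exact rate $\Phi_m$. Below $m=d^{0.49}$, however, even a small constant regret per round takes $\exp(\Omega(\sqrt d))$ rounds to reach.

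Our upper bounds serve to show that the lower bounds are tight. They use query points at distance up to $O(1/\alpha^2)$ from $\mathcal D$, and we make no claim about running time. We do not know whether queries confined to $\mathcal D$ achieve the same rates. We also leave open the exact long-run regret for $d/6<m<3d+8$, beyond which it vanishes (Remark 2), and the optimal horizon for $m\ge\sqrt d$.

## References

- A. Blum, M. Gupta, G. Li, N. S. Manoj, A. Saha, and Y. Yang. Dueling optimization with a monotone adversary. arXiv:2311.11185, 2023.
- W. Boehm. Inserting new knots into B-spline curves. *Computer-Aided Design*, 1980.
- A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
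- Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
- D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.
- J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
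- S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 2014.
- A. Saha, V. Feldman, T. Koren, and Y. Mansour. Faster convergence with multiway preferences. arXiv:2312.11788, 2023.
- M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Z. Wang, G. So, and R. K. Vinayak. Metric learning from limited pairwise preference comparisons. *UAI*, 2024.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Material

## A Appendix for Section 3

### A.1 Key Lemmas to Prove Lemma 2

Fix the anchor $x_0=(2/\alpha)e_1$. For $f\in\mathcal Q_\alpha$, define
$$\gamma=\partial_1f(x_0),\qquad\bar A=A/\gamma,\qquad q(u)=u^\top\bar Au,\qquad\ell(u)=\langle\nabla f(x_0),u\rangle/\gamma .$$
Then $1\le\gamma\le\Gamma$, $\lambda_{\max}(\bar A)=1/\gamma$ and $\ell(e_1)=1$. Also $|\ell(u)|\le\Gamma\|u\|$ and $(\alpha/\Gamma)\|u\|^2\le q(u)\le\|u\|^2$. Finally,
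$$\big(f(x_0-u)-f(x_0)\big)/\gamma=\tfrac12q(u)-\ell(u).\tag{2}$$

Say that $F:\mathcal Q_\alpha\to\mathbb C$ has *cost at most $W$ on $n$ points* if
$$F(f)=\int\mathbf 1\big(f(x_0)<f(x^i)\text{ for all }i\le n\big)\,d\sigma(x^1,\dots,x^n)$$
for a complex measure $\sigma$ that does not depend on $f$ and has $\|\sigma\|_1\le W$.

The indicator is revealed by a battling query of $n+1$ points with $x_0$ last, or by $n$ pairs. Larger queries can be filled with repetitions. Sampling from $|\sigma|/\|\sigma\|_1$ and reweighting thus gives an unbiased estimate of any real $F$, bounded by $W$. Cost is subadditive under sums, absolutely convergent series and integrals.

**Lemma 10 (Products).** *There is $K=K(\alpha)\ge1$ with the following property. For any $u_1,\dots,u_r\in\mathbb R^d$ and nonnegative integers $a_i,b_i$, the function $\prod_iq(u_i)^{a_i}\ell(u_i)^{b_i}$ has cost at most*
$$\prod_i\big(K\|u_i\|^2\big)^{a_i}\big(K\|u_i\|\big)^{b_i}$$
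*on $3r+1$ points.*

*Proof.* Let $\rho=1/(2\Gamma)$ and $\tau_0=\alpha/(2\Gamma)$. For a unit vector $v\perp e_1$ and $|t|\le\rho$, put
$$R_v(t)=\frac{q(e_1+tv)}{1+t\ell(v)}\in(\tau_0,4).$$
By (2), for every $\tau>0$,
$$f(x_0)<f\big(x_0-\tfrac2\tau(e_1+tv)\big)\iff R_v(t)>\tau.\tag{3}$$

We claim that the four values of $R_v$ at $t=0,\rho/2,\rho,-\rho$ determine $q$ and $\ell$ on $\operatorname{span}(e_1,v)$. Let $Q=q(v-\ell(v)e_1)\ge\alpha/\Gamma$. Expanding $q$ along
$$e_1+tv=(1+t\ell(v))\,e_1+t\,(v-\ell(v)e_1)$$
shows that $R_v(t)$ is an affine function of $t$ plus $Qt^2/(1+t\ell(v))$. Its second divided differences are therefore
$$D_\pm:=R_v[0,\rho/2,\pm\rho]=\frac Q{(1+\rho\ell(v)/2)(1\pm\rho\ell(v))}\ge\tau_0 .$$
The claim follows from
$$\ell(v)=\frac{D_--D_+}{\rho(D_-+D_+)},\qquad q(e_1+tv)=(1+t\ell(v))R_v(t)\quad(t=0,\pm\rho).$$

Replace the reciprocal of $D_-+D_+$ by a smooth function on $\mathbb R$ that agrees with it on $[\tau_0,\infty)$. Each coefficient of $q$ and $\ell$ on the plane is now a smooth function on $[\tau_0,4]^4$, evaluated at the four values. These functions depend only on $\alpha$. In each of the four variables apply
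$$h(R)=h(\tau_0)\mathbf 1(R>\tau_0)+\int_{\tau_0}^4h'(\tau)\mathbf 1(R>\tau)\,d\tau .$$
For $u$ in the plane, this writes $q(u)$ and $\ell(u)$ as integrals of products of the indicators in (3). The representing measures have norms at most $K\|u\|^2$ and $K\|u\|$.

Choose such a plane for each $u_i$. The direction $e_1$ is shared, so there are $3r+1$ directions in all. Along any one direction,
$$\mathbf 1(R>\tau)\,\mathbf 1(R>\tau')=\mathbf 1(R>\max\{\tau,\tau'\}).$$
Multiplying representations therefore needs no additional points, and their norms at most multiply. Unused directions receive the threshold $\tau_0$. ∎

Fix $w\in\mathcal D$ and a coordinate $i$, and let
$$G(f)=\frac{\partial_if(w)}\gamma=\frac{f(w+e_i)-f(w-e_i)}{2\gamma}.$$
By (2), $G$ is a fixed linear combination of $q$ and $\ell$ at two vectors of norm at most $\Gamma$. From now on, $u$ is uniform on the sphere of radius $\sqrt d$.

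**Lemma 11 (Spectral Moments).** *Let $P$ be a real polynomial of degree at most $k$, where $k\ge1$, and let*
$$t_0^{-1}=2d\,(1+\|P\|_1)\,(2Kdk)^k.$$
*For every $j\ge0$, the function $G\cdot\mathbf E_u(u^\top P(\bar A)u)^j$ has cost at most $K'j!\,(2/t_0)^j$ on $3k+7$ points, where $K'=K'(\alpha)$.*

The number of points depends on $k$ but not on $j$.

*Proof.* For complex $t$ and $a$ with $|t|\le t_0$ and $|a|\le2Kdk$, we have $|tP(a)|\le1/(2d)$. Hence
$$1-tP(a)=(1-tP(0))\prod_{l=1}^k(1-\zeta_la),\qquad|\zeta_l|\le\frac1{2Kdk},$$
where the $\zeta_l$ depend on $t$. For independent standard Gaussian vectors $\xi,\xi_1,\dots,\xi_k$, it follows that
$$\mathbf Ee^{t\,\xi^\top P(\bar A)\xi/2}=\det(I-tP(\bar A))^{-1/2}=(1-tP(0))^{-d/2}\ \mathbf E\exp\Big(\tfrac12\sum_l\zeta_lq(\xi_l)\Big).$$
We take principal roots eigenvalue by eigenvalue. This is consistent because, for each eigenvalue, the arguments of all the factors sum in absolute value to less than $\pi$.

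Multiply by $G$, expand the last exponential, and apply Lemma 10 with $k+2$ vectors. The cost on $3k+7$ points is at most a constant depending on $\alpha$ times
$$|1-tP(0)|^{-d/2}\ \mathbf E\exp\Big(\tfrac K2\sum_l|\zeta_l|\,\|\xi_l\|^2\Big)\le\Big(1-\frac1{2d}\Big)^{-d/2}\Big(1-\frac1{2dk}\Big)^{-dk/2}\le4 .$$
Cauchy's formula on $|t|=t_0$ now gives the stated bound for $G\cdot\mathbf E(\xi^\top P(\bar A)\xi)^j$. Passing from $\xi$ to $u$ divides this function by $\mathbf E(\|\xi\|^2/d)^j\ge1$. ∎

### A.2 Proof of Lemma 2

We use the following result of Sachdeva and Vishnoi (2014). For $b>0$ and $\eta\in(0,1/2]$, some polynomial of degree $O\big(\sqrt{\max\{b,\ln(1/\eta)\}\ln(1/\eta)}\big)$ is within $\eta$ of $e^{-x}$ on $[0,b]$.

Let $\varphi$ be such a polynomial for $b=dL$ and $\eta=\delta/\Gamma$. Its degree is $J=O_{\alpha,\delta,L}(\sqrt d)$. Define
$$H(f)=\int_0^\Gamma\mathbf E_u\,\varphi\big(u^\top p(s\bar A)u\big)\,ds,\qquad\omega_f=H(f)/\gamma .$$

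**Bias.** The argument of $\varphi$ lies in $[0,dL]$. Replacing $\varphi$ by $e^{-x}$ therefore changes $H$ by at most $\delta\le\delta\gamma$. Call the new integrand $E_s\in[0,1]$.

If $s\le\gamma$, the spectrum of $s\bar A$ lies in $[0,1]$, so $E_s\ge1-\delta$.

If $s\ge(1+\delta)\gamma$, keep only the top eigenvalue $s/\gamma$. A coordinate of $u$ has density at most $1/\sqrt{2\pi}$, so
$$E_s\le\mathbf Ee^{-p(s/\gamma)u_1^2}\le p(s/\gamma)^{-1/2}\le\delta(\gamma/s)^2 .$$
These values of $s$ contribute at most $\delta\gamma$ to the integral. So does the interval $[\gamma,(1+\delta)\gamma]$. Altogether $1-2\delta\le\omega_f\le1+3\delta$.

**Size.** By V. Markov's inequality, a polynomial of degree $j$ that is bounded by one on $[0,1]$ has coefficient norm at most $\mathsf T_j(3)\le6^j$. Hence $\|p(s\,\cdot)\|_1\le6^kL$ for $0\le s\le\Gamma$, and $\|\varphi\|_1\le2\cdot6^J$.

Apply Lemma 11 to each monomial of $\varphi$ and integrate over $s$. The function $HG=\omega_f\,\partial_if(w)$ then has cost $\exp\big(O_{\alpha,\delta,L}(k\sqrt d\ln(dk))\big)$ on $3k+7\le m-1$ points. Choose $i$ uniformly, and let $g$ be $d\,e_i$ times the unbiased estimate of $HG$. ∎

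**Remark 2 (Very Large Queries).** If $m\ge3d+8$, then $\mathrm{Reg}_T^*=o(T)$. Indeed, for symmetric $Z$, the trace $\operatorname{tr}(Z\bar A)$ is a linear combination of $q$ at $d$ eigenvectors of $Z$. By Lemma 10, $Ge^{\operatorname{tr}(Z\bar A)}$ has finite cost on $3d+7$ points. By the Stone–Weierstrass theorem, linear combinations of these exponentials approximate $\gamma=1/\lambda_{\max}(\bar A)$ uniformly. The proof of Lemma 3 then applies with arbitrarily small $\delta$.

## B Appendix for Section 4

### B.1 Proof of Lemma 9

Constants in this proof depend only on $n$. Put
$$N=d-1,\qquad s=6k^2,\qquad b=2^{n+1},\qquad\sigma=1/128.$$

**Two moment-matching pairs.** Nisan and Szegedy (1994) show that approximating OR on $s$ bits within $1/3$ requires degree at least $\sqrt{s/6}=k$. Apply linear programming duality, as in Bogdanov et al. (2016), and pass to Hamming weights. This gives laws $\pi_0,\pi_1$ on $\{0,\dots,s\}$ that have equal moments of all orders below $k$ and satisfy $\pi_0(0)-\pi_1(0)\ge2/3$.

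Next, let $\beta_1$ put mass $2^{1-n}\binom nj$ on each $j\in\{0,\dots,n\}$ with the parity of $n$. Let $\beta_0$ do the same on the other parity. These laws have equal moments of all orders below $n$. Only $\beta_1$ charges $n$, and it does so with probability $2^{1-n}$.

**Construction.** Under hypothesis $i$, draw $t\sim\pi_i$. Independently draw $bt$ amplitudes from $\beta_1$ and $b(s-t)$ amplitudes from $\beta_0$. Add one more amplitude equal to $n-1$. With these amplitudes $a_j$, let
$$X=\sigma Z+\sum_{j=1}^{bs+1}a_jv_jv_j^\top .$$
Here the $v_j\sim\mathcal N(0,I_N/N)$ are independent, and $Z$ is an independent symmetric matrix with density proportional to $\exp(-N\|Z\|_F^2/4)$.

Let $V$ have columns $v_j$, and let $\mathcal E$ be the event that $\|Z\|\le3$ and $\|V^\top V-I\|\le\sigma/n$. We use two standard bounds (Davidson and Szarek, 2001).

- $\Pr(\|Z\|>3)\le2e^{-N/4}$.
- Except with probability $2e^{-Nx^2/2}$, all singular values of $V$ are within $\sqrt{(bs+1)/N}+x$ of one.

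Since $k\le c_n\sqrt d$, these give $\Pr(\mathcal E^c)\le4e^{-c_nd}$ when $c_n$ is small enough.

On $\mathcal E$ we have $X\succeq-3\sigma I$ and $|\lambda_{\max}(X)-\max_ja_j|\le4\sigma$. Let $\mu_i$ be the law of
$$B=I+\frac{X+I}{n+2}$$
conditioned on $\mathcal E$. Then $I\preceq B\preceq2I$.

**The gap.** The amplitudes are independent of $\mathcal E$, and their maximum is $n-1$ or $n$. It is $n-1$ when $t=0$. When $t\ge1$, it is $n$ with probability at least $1-e^{-4}$. So the probability that it equals $n$ is larger under hypothesis $1$ by at least $2/3-e^{-4}>1/2$.

As a function of $\lambda_{\max}(X)$, the quantity $1/\lambda_{\max}(B)$ decreases at a rate between $\frac1{4(n+2)}$ and $\frac1{n+2}$. The gap is therefore at least
$$\frac{1/8-8\sigma}{n+2}=\frac1{16(n+2)}.$$

**One spike.** Before conditioning, an $r$-dimensional compression of $X$ is a sum of independent terms. Its Gaussian part has law $\mathcal G^{*k}$, where $\mathcal G$ is the centered Gaussian on symmetric $r\times r$ matrices with variance $2\sigma^2/(kN)$ in each Frobenius-orthonormal coordinate.

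Let $\nu_i$ be the law of $a\xi\xi^\top/N$, where $a\sim\beta_i$ and $\xi\sim\mathcal N(0,I_r)$. We claim that
$$\|\mathcal G*(\nu_1-\nu_0)\|_1\le C(kr/N)^{n/2}.\tag{4}$$
This is a moment-matching computation in the style of Lepski et al. (1999). Condition on $\rho=\|\xi\|^2$ and rescale $\mathcal G$ to be standard. The spike becomes $a\kappa ee^\top$, where $e$ is a uniform unit vector and $\kappa^2=k\rho^2/(2\sigma^2N)$.

The likelihood ratios of a standard Gaussian shifted by $M$ and by $M'$ have inner product $\exp\langle M,M'\rangle$ in $L^2$ of that Gaussian. So the difference of the two mixture likelihood ratios has squared norm
$$\sum_{l\ge0}\frac{\kappa^{2l}}{l!}\Big(\int a^l\,d(\beta_1-\beta_0)\Big)^2\,\mathbf E\langle e,e'\rangle^{2l}\le\sum_{l\ge n}\chi^l,\qquad\chi=\frac{2n^2\kappa^2}r .$$
Here $e'$ is an independent copy of $e$, and we used $\mathbf E\langle e,e'\rangle^{2l}\le2^l\,l!/r^l$.

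The conditional total variation norm is thus at most $2(2\chi)^{n/2}$. This follows from Cauchy–Schwarz when $\chi\le1/2$, and it is trivial otherwise. Averaging over $\rho$, with $\mathbf E\rho^n\le Cr^n$, proves (4).

**All spikes.** Let $P_t$ be the law of the compression given $t$, still before conditioning. Its $k$-th forward difference in $t$ is the convolution of a probability measure with
$$\big(\mathcal G*(\nu_1^{*b}-\nu_0^{*b})\big)^{*k}.$$
By telescoping and (4), this difference has norm at most $\varepsilon_k=\big(Cb(kr/N)^{n/2}\big)^k$.

Subtract from $P_t$ its Newton interpolant at $0,\dots,k-1$, which is a measure-valued polynomial in $t$ of degree below $k$. Summing the differences $k$ times shows that the remainder has norm at most $\binom tk\varepsilon_k$. The interpolant has the same mean under $\pi_0$ and $\pi_1$. The two mixtures are therefore within total variation distance
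$$\binom sk\varepsilon_k\le\Big(6ek\cdot Cb\,(kr/N)^{n/2}\Big)^k\le2^{-k},$$
where the last step uses $k\le c_n(d/r)^{n/(n+2)}$ with $c_n$ small enough. Conditioning on $\mathcal E$ adds at most $2\Pr(\mathcal E^c)\le8e^{-c_nd}$. ∎
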